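# A Short Proof of Finite Convergence of the Proximal Subgradient Algorithm for Sparse Portfolio Optimization with Transaction Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse transaction cost optimization (TCO) seeks a profitable portfolio that holds few assets and is cheap to rebalance. Yao and Zhang (2026) recast this task as a difference of convex (DC) problem and solve it by a proximal subgradient algorithm (PSGA). Their main theorem states that PSGA converges R-linearly to a critical point from every initial portfolio. Its proof rests on the Kurdyka-Łojasiewicz (KL) exponent of an auxiliary function. In this paper, we replace that analysis by one inequality, the sum of two subgradient inequalities, and the pigeonhole principle. The shorter argument also proves more: for every step size, initial portfolio and choice of subgradients, the iterates are constant after finitely many steps. Only textbook rules for convex subdifferentials are used. In addition, we give a direct proof of the exact penalty theorem for the model, with a smaller threshold.

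## 1. Introduction

An investor who rebalances frequently must weigh predicted return against the cost of trading. The TCO framework of Li et al. (2018) does so by penalizing the $\ell_1$ distance from the current holdings. Yao and Zhang (2026) add the requirement that at most $K$ assets be held. Following Gotoh et al. (2018), they replace this constraint by a DC penalty, and they solve the resulting problem by PSGA.

Their main result (Theorems 3.12 and 3.13 of their paper) has three parts. The whole sequence converges to a critical point, the limit is a local minimizer under simple conditions on its entries, and the rate is R-linear. The first and third parts are derived from the general theory of KL functions.

However, the problem has a feature that makes this theory unnecessary: the subdifferential of its convex part takes only finitely many values, so one value recurs infinitely often along the iterates. A subgradient produced arbitrarily late in the run is then also a subgradient at one fixed iterate. This forces that iterate to have the limiting objective value already, and the algorithm cannot move afterwards. The contributions of this paper are as follows.

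- We prove the main theorem of Yao and Zhang with no additional hypothesis. The proof needs no auxiliary function, conjugate, nonconvex subdifferential, error bound or KL inequality.
- The same proof strengthens R-linear convergence to finite convergence.
- Independently, we prove their exact penalty theorem by an explicit rounding. This lowers the threshold from $2\sqrt2L$ to $\sqrt{1+1/K}\,L$, where $L$ is a Lipschitz constant of the objective.

Section 2 discusses earlier work. Section 3 states the model, the algorithm and the results, and Section 4 concludes. Complete proofs are in Appendix A, where the convergence argument occupies A.3 and A.4.

## 2. Related Works

Two lines of research bear on the convergence of PSGA.

### 2.1. Convergence Analysis by the KL Property

Attouch and Bolte (2009) derived rates for the proximal algorithm from the Łojasiewicz exponent of the objective. A proximal DC step involves subgradients of the two components at two different points, so its residual need not be a subgradient of the objective. Liu et al. (2019) overcame this by passing to a potential function that contains a dual variable.

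Yao and Zhang (2026) take the same route. They build a function $H(\mathbf w,\mathbf v)$ from the conjugate of the vector $K$-norm and verify descent and relative error conditions for it. They show that $H$ is semialgebraic. They then write it as a minimum of $2^m$ quadratic functions restricted to polyhedra, where $m$ is the number of assets. Three general results finish the proof: a theorem giving such minima the KL exponent $1/2$ (see Li & Pong, 2018, Corollary 5.2), an abstract convergence theorem, and a theorem converting the exponent into a rate. Of all these steps, we retain only the descent of the objective.

### 2.2. Finite Convergence for Polyhedral Problems

It is classical that polyhedral structure can force termination. For the convex proximal point algorithm, see Rockafellar (1976) and Ferris (1991). Pham Dinh and Le Thi (1997) proved finite convergence of the DC algorithm for polyhedral DC programs with a fixed selection of subgradients; see also Huong et al. (2024). Mangasarian (1997) proved it for successive linearization of a concave function over a polyhedron. These two nonconvex methods draw their iterates from a finite set of candidates. That reasoning does not apply directly to PSGA, whose subproblem varies with the proximal center and with a subgradient chosen from a possibly infinite set.

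More recently, Yang (2023) obtained finite-step results for $\ell_1$-norm principal component analysis. Chen et al. (2026) used a KL exponent of $0$ to show that a manifold proximal point method stabilizes for polyhedral support functions on the sphere. For projected subgradient ascent on a convex function, Felzenszwalb and Lee (2025) proved stationarity of accumulation points without the KL property, using the same standard one-step estimate as our (8).

Thus neither the descent estimate nor the idea of exploiting finitely many polyhedral pieces is new. What we add is the comparison of a late step with a fixed earlier iterate that has the same subdifferential (Proposition 3.3). We are not aware of an earlier proof of finite convergence for PSGA.

## 3. PSGA for Sparse Transaction Cost Optimization

This section recalls the model and the algorithm of Yao and Zhang (2026), and then presents the convergence result.

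### 3.1. The $K$-sparse Model and its DC Reformulation

Fix integers $1\le K\le m$, a vector $\mathbf q\in\mathbb R^m$ of predicted relative prices, the current holdings $\hat{\mathbf w}\in\mathbb R^m$, and $\lambda>0$. Set

$$
f(\mathbf w):=-\mathbf q^\top\mathbf w+\lambda\|\mathbf w-\hat{\mathbf w}\|_1,\qquad
\Delta_m:=\{\mathbf w\in\mathbb R^m_+:\mathbf 1^\top\mathbf w=1\}.
$$

With $\|\mathbf w\|_0$ the number of nonzero entries of $\mathbf w$, the $K$-sparse TCO model is

$$
\min_{\mathbf w\in\Omega}f(\mathbf w),\qquad \Omega:=\{\mathbf w\in\Delta_m:\|\mathbf w\|_0\le K\}.\tag{1}
$$

Order the entries of $\mathbf w$ so that $|w_{(1)}|\ge\dots\ge|w_{(m)}|$, with the convention $w_{(m+1)}:=0$. The vector $K$-norm is $\|\mathbf w\|_{(K)}:=\sum_{i=1}^K|w_{(i)}|$. Let $\iota_{\Delta_m}$ equal $0$ on $\Delta_m$ and $+\infty$ elsewhere. For a penalty parameter $c>0$, the DC reformulation is

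$$
\min_{\mathbf w\in\mathbb R^m}Q(\mathbf w):=F(\mathbf w)-h(\mathbf w),\qquad F:=f+\iota_{\Delta_m},\quad h:=c\|\cdot\|_{(K)}.\tag{2}
$$

The two problems are related as follows.

**Theorem 3.1.** *Let $L$ be a Lipschitz constant of $f$ on $\Delta_m$ for the Euclidean norm, and let $c>\sqrt{1+1/K}\,L$. Then:*

*(i) problems (1) and (2) have the same global minimizers;*

*(ii) a point of $\Omega$ is a local minimizer of (1) if and only if it is a local minimizer of (2).*

The proof is in Appendix A.2. This contains Theorem 3.3 of Yao and Zhang, which assumes $c>2\sqrt2L$. The convergence analysis does not use it and holds for every $c>0$.

### 3.2. Proximal Subgradient Algorithm

We use the same notion of criticality as Yao and Zhang (2026, Definition 3.4). Throughout, $\partial$ denotes the subdifferential of convex analysis.

**Definition 3.2.** A point $\mathbf w^*\in\Delta_m$ is *critical* for problem (2) if there is $\mathbf v\in\partial\|\cdot\|_{(K)}(\mathbf w^*)$ with

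$$
\mathbf 0\in\partial f(\mathbf w^*)+\partial\iota_{\Delta_m}(\mathbf w^*)+c\big(\partial\|\cdot\|_1(\mathbf w^*)-\mathbf v\big).
$$

For a proper closed convex function $g$, write $\operatorname{prox}_g(\mathbf z)$ for the unique minimizer of $g+\frac12\|\cdot-\mathbf z\|_2^2$.

---

**Algorithm 1** PSGA (Yao & Zhang, 2026)

**Input:** $\alpha>0$ and $\mathbf w^0\in\Delta_m$.

For $k=0,1,2,\dots$, choose any $\mathbf v^k\in\partial\|\cdot\|_{(K)}(\mathbf w^k)$ and set

$$
\mathbf w^{k+1}=\operatorname{prox}_{\alpha F}(\mathbf w^k+\alpha c\mathbf v^k).\tag{3}
$$

---

As in their convergence theorems, we study the infinite sequence obtained by solving (3) exactly. The optimality condition for (3) reads

$$
c\mathbf v^k+\mathbf r^k\in\partial F(\mathbf w^{k+1}),\qquad\text{where }\ \mathbf r^k:=\frac{\mathbf w^k-\mathbf w^{k+1}}{\alpha}.\tag{4}
$$

### 3.3. Convergence Analysis for PSGA

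The analysis rests on one inequality, proved in Appendix A.3.

**Proposition 3.3.** *Let $\{\mathbf w^k\}$ be generated by PSGA. If $\mathbf x\in\Delta_m$ satisfies $\partial F(\mathbf x)=\partial F(\mathbf w^{k+1})$, then*

$$
Q(\mathbf w^k)-Q(\mathbf x)\ge\langle\mathbf r^k,\mathbf w^k-\mathbf x\rangle.\tag{5}
$$

We apply (5) twice. Taking $\mathbf x=\mathbf w^{k+1}$ gives descent. Taking for $\mathbf x$ an iterate whose subdifferential recurs infinitely often gives termination.

**Theorem 3.4.** *Let $\alpha,c>0$, and let $\{\mathbf w^k\}$ be generated by PSGA from any $\mathbf w^0\in\Delta_m$ with any choice of subgradients. Then:*

*(i) there are an index $j\ge1$ and a critical point $\mathbf w^*$ of (2) such that $\mathbf w^k=\mathbf w^*$ for all $k\ge j$;*

*(ii) if $|w^*_{(K)}|>|w^*_{(K+1)}|$, then $\mathbf w^*$ is a local minimizer of (2);*

*(iii) if $\|\mathbf w^*\|_0=K$, then $\mathbf w^*$ is a local minimizer of both (1) and (2);*

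*(iv) for every $b_0\in(0,1)$ there is $a_0>0$ such that $\|\mathbf w^k-\mathbf w^*\|_2\le a_0b_0^k$ for all $k\ge0$.*

The proof is in Appendix A.4. Items (i)–(iii) contain Theorem 3.12 of Yao and Zhang, and Item (iv) contains their Theorem 3.13.

**Remark 3.5.** As in the original theorem, the constants depend on the sequence. This cannot be avoided when the subgradients are arbitrary. Take $m=2$, $K=1$, $\mathbf q=\mathbf 1$, $\mathbf w^0=\hat{\mathbf w}=(\frac12,\frac12)$ and $c>2\lambda$. Then $\partial F(\mathbf w^0)=\mathbb R\mathbf 1+\lambda[-1,1]^2$ contains $c(\frac12,\frac12)$ but not $c(1,0)$. Hence the admissible choice $\mathbf v^k=(\frac12,\frac12)$ keeps the iterate at $\mathbf w^0$ for as long as desired, after which the choice $\mathbf v^k=(1,0)$ moves it.

## 4. Concluding Remarks

We have shown that PSGA reaches a critical point and stays there after finitely many steps, so its global convergence and R-linear rate follow at once. The termination argument uses only convexity, boundedness of the iterates and of their objective values, and the finiteness of the family of sets $\partial F(\mathbf w)$. It therefore applies to the proximal DC iteration for any proper polyhedral convex $F$ with bounded domain and any finite convex $h$, polyhedral or not. In particular, it covers additional linear portfolio constraints and convex piecewise linear transaction costs. Like the original theorem, it does not treat the error caused by solving (3) only approximately.

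## A. Theoretical Analysis

### A.1. Notation and Preliminaries

For a convex function $g$ finite at $\mathbf x$, the inclusion $\mathbf u\in\partial g(\mathbf x)$ means that $g(\mathbf y)\ge g(\mathbf x)+\langle\mathbf u,\mathbf y-\mathbf x\rangle$ for all $\mathbf y$. We use the sum rule: $\partial(g_1+g_2)=\partial g_1+\partial g_2$ when $g_1,g_2$ are proper convex and $g_1$ is finite everywhere (Rockafellar, 1970, Theorem 23.8). It gives (4). For $\mathbf w\in\Delta_m$, it also gives $\partial F(\mathbf w)=\partial f(\mathbf w)+\partial\iota_{\Delta_m}(\mathbf w)$, where

$$
\begin{aligned}
\partial f(\mathbf w)&=\{-\mathbf q+\lambda\mathbf s:\ \mathbf s\in[-1,1]^m,\ s_i=\operatorname{sign}(w_i-\hat w_i)\text{ if }w_i\ne\hat w_i\},\\
\partial\iota_{\Delta_m}(\mathbf w)&=\{\tau\mathbf 1-\boldsymbol\mu:\ \tau\in\mathbb R,\ \boldsymbol\mu\in\mathbb R^m_+,\ \mu_i=0\text{ if }w_i>0\}.
\end{aligned}\tag{6}
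$$

These sets depend only on the signs of the entries of $\mathbf w-\hat{\mathbf w}$ and $\mathbf w$. Hence **there are only finitely many distinct sets $\partial F(\mathbf w)$**. Note also that $\Delta_m$ has diameter at most $\sqrt2$ and that $Q$ is bounded on it.

### A.2. Proof of Theorem 3.1

We combine an explicit rounding with the usual Lipschitz argument for exact penalties (cf. Clarke, 1983, Proposition 2.4.3), which Yao and Zhang also use.

*Proof.* For $\mathbf w\in\Delta_m$, let $p(\mathbf w):=1-\|\mathbf w\|_{(K)}$ be the sum of its $m-K$ smallest entries. The function $p$ is continuous and vanishes exactly on $\Omega$, and $Q=f+cp-c$ on $\Delta_m$. In particular, (1) amounts to minimizing $Q$ over $\Omega$.

Form $\mathbf w'\in\Omega$ by setting those $m-K$ entries to zero, with ties broken arbitrarily, and adding $p(\mathbf w)/K$ to each of the others. The squares of the deleted entries sum to at most $p(\mathbf w)^2$. With $\kappa:=\sqrt{1+1/K}$, it follows that

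$$
\|\mathbf w'-\mathbf w\|_2\le\kappa\,p(\mathbf w),\qquad\text{and hence}\qquad Q(\mathbf w')\le Q(\mathbf w)-(c-\kappa L)\,p(\mathbf w).\tag{7}
$$

*Item (i).* By (7), a global minimizer of (2) has $p=0$, so it lies in $\Omega$ and solves (1). Conversely, if $\mathbf w^*$ solves (1), then $Q(\mathbf w^*)\le Q(\mathbf w')\le Q(\mathbf w)$ for all $\mathbf w\in\Delta_m$.

*Item (ii).* Let $\mathbf w^*\in\Omega$ be a local minimizer of (1). As $\mathbf w\to\mathbf w^*$ in $\Delta_m$, we have $p(\mathbf w)\to0$, so $\mathbf w'\to\mathbf w^*$ by (7). Thus $Q(\mathbf w^*)\le Q(\mathbf w')\le Q(\mathbf w)$ for all $\mathbf w\in\Delta_m$ near $\mathbf w^*$. The converse holds because $\Omega\subseteq\Delta_m$. $\square$

### A.3. Proof of Proposition 3.3

*Proof.* By (4) and the hypothesis, $c\mathbf v^k+\mathbf r^k\in\partial F(\mathbf x)$. Also $c\mathbf v^k\in\partial h(\mathbf w^k)$. Therefore

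$$
F(\mathbf w^k)-F(\mathbf x)\ge\langle c\mathbf v^k+\mathbf r^k,\mathbf w^k-\mathbf x\rangle,\qquad
h(\mathbf x)-h(\mathbf w^k)\ge\langle c\mathbf v^k,\mathbf x-\mathbf w^k\rangle.
$$

Adding these two inequalities gives (5). $\square$

### A.4. Proof of Theorem 3.4

*Proof. Item (i).* Taking $\mathbf x=\mathbf w^{k+1}$ in (5) gives

$$
Q(\mathbf w^k)-Q(\mathbf w^{k+1})\ge\alpha\|\mathbf r^k\|_2^2.\tag{8}
$$

Since $Q$ is bounded on $\Delta_m$, the values $Q(\mathbf w^k)$ decrease to a finite limit $Q_\infty$, and $\mathbf r^k\to\mathbf 0$.

There are only finitely many sets $\partial F(\mathbf w)$, so some $j\ge1$ satisfies $\partial F(\mathbf w^j)=\partial F(\mathbf w^{k+1})$ for infinitely many $k$. For these $k$, taking $\mathbf x=\mathbf w^j$ in (5) gives

$$
Q(\mathbf w^j)\le Q(\mathbf w^k)+\sqrt2\,\|\mathbf r^k\|_2 .
$$

The right-hand side tends to $Q_\infty$, so $Q(\mathbf w^j)\le Q_\infty$. By monotonicity, $Q(\mathbf w^k)=Q_\infty$ for all $k\ge j$. Then (8) forces $\mathbf r^k=\mathbf 0$ for all $k\ge j$, that is, $\mathbf w^k=\mathbf w^j=:\mathbf w^*$.

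At $k=j$, inclusion (4) now reads

$$
c\mathbf v^j\in\partial F(\mathbf w^*),\qquad\text{with }\ \mathbf v^j\in\partial\|\cdot\|_{(K)}(\mathbf w^*).\tag{9}
$$

By (6), the set $\partial F(\mathbf w^*)$ is invariant under adding multiples of $\mathbf 1$, so $\mathbf 0\in\partial F(\mathbf w^*)+c(\mathbf 1-\mathbf v^j)$. Since $\mathbf w^*\ge\mathbf 0$, we have $\mathbf 1\in\partial\|\cdot\|_1(\mathbf w^*)$. Hence $\mathbf w^*$ is critical in the sense of Definition 3.2.

*Item (ii).* This is the standard local argument for polyhedral DC programs (cf. Pham Dinh & Le Thi, 1997). Let $I$ index the $K$ largest entries of $\mathbf w^*$. They are positive and strictly larger than the others, so $h(\mathbf w)=c\sum_{i\in I}w_i$ on a neighborhood of $\mathbf w^*$ in $\mathbb R^m$. Thus $h$ is linear there, and its gradient must be the subgradient $c\mathbf v^j$. On this neighborhood, (9) gives

$$
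F(\mathbf w)-F(\mathbf w^*)\ge\langle c\mathbf v^j,\mathbf w-\mathbf w^*\rangle=h(\mathbf w)-h(\mathbf w^*),
$$

that is, $Q(\mathbf w)\ge Q(\mathbf w^*)$.

*Item (iii).* Here $|w^*_{(K)}|>0=|w^*_{(K+1)}|$, so $\mathbf w^*$ is a local minimizer of (2) by Item (ii). Since $\mathbf w^*\in\Omega$ and $Q=f-c$ on $\Omega$, it is also a local minimizer of (1).

*Item (iv).* The distance $\|\mathbf w^k-\mathbf w^*\|_2$ is at most $\sqrt2$ for $k<j$ and is zero for $k\ge j$. So $a_0=\sqrt2\,b_0^{-j}$ suffices. $\square$
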